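\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\im}{Im}
\newcommand{\Se}{\Sigma_{\varepsilon}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\su}{\mathsf u}
\newcommand{\sv}{\mathsf v}
\newcommand{\sfc}{\mathsf c}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\title{\bf Limiting Prediction Risk of Envelope-Guided Regularization with Estimated Envelope Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
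\maketitle

\begin{abstract}
Envelope-guided regularization (EgReg) and non-iterative envelope component estimation (NIECE) weight each principal component (PC) of the predictors by a score that measures its association with the response. Their limiting prediction risks are known only for oracle versions, in which the envelope is given and the predictors are isotropic on it. We derive the limiting risks of the estimators as they are actually computed, with PCs, scores and coefficients taken from one sample. The result holds when $p/n\to\gamma\in(0,\infty)$, for a general predictor covariance, deterministic multivariate coefficients, and designs with slightly more than four moments. The limit is the risk of a linear spectral filter plus an explicit positive term caused by noise in the scores, and a simple projection removes that term. For isotropic predictors and one response, tuned EgReg strictly beats NIECE of every dimension and is strictly worse than tuned ridge regression. For anisotropic predictors, each comparison can be reversed by an arbitrarily large factor.
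\end{abstract}

\section{Introduction}
A predictor envelope is the smallest subspace that reduces the predictor covariance and contains the regression coefficients \citep{Cook2010,Cook2013}. The NIECE estimator of \citet{Zhang2023} ranks the PCs by their \emph{envelope scores}, which measure covariance with the response, and keeps the highest-ranked ones. \citet{JK} replaced this selection by score-dependent shrinkage and called the result EgReg.

\citet{JK} give two guarantees, and neither accounts for estimation of the scores. Their finite-sample comparison takes the scores to be independent of the response. Their Theorem 2 finds the limiting risks of both methods when the envelope dimension $u^*$ is proportional to $n$, and shows that tuned EgReg always wins. It assumes that the predictor covariance and the population scores are known, and that all variances and scores on the envelope equal one. EgReg is then ridge regression on the true envelope, and NIECE is minimum-norm least squares on it. Neither the sample PCs nor the sample scores enter.

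Much more is now known about \emph{linear spectral filters}, which weight a PC by a function of its variance. Limiting risks under general covariance have been derived for ridge regression \citep{DW,Hastie}, principal components regression (PCR) \citep{GR}, and all continuous filters \citep{Stark}. \citet{Cheng} gives non-asymptotic formulas for analytic filters, \citet{Lecoiu} find the best filter in spiked models, and \citet{Lu} learn a filter by leave-one-out validation. EgReg and NIECE lie outside this theory. Their weights depend nonlinearly on individual sample eigenvectors, and they fluctuate at order one between adjacent PCs. For related estimators that threshold PC coefficients, \citet{SF} prove non-asymptotic error bounds. We know of no exact limit for estimators of this kind.

In this paper we remove the oracle and isotropy assumptions from Theorem 2 of \citet{JK}. Theorem \ref{thm:main} gives the limiting risk for general weights depending on the sample variance and the sample score of a PC. It needs $4+\delta_0$ moments of the design, and no regularity at the edges of the spectrum. Convergence is in probability, whereas the oracle result is almost sure. Three consequences follow. EgReg and NIECE can be strictly improved, in every model covered, by pooling neighboring PCs. The advantage of EgReg over NIECE survives score estimation for isotropic predictors and one response, but fails in general. Finally, the infinite peak of the oracle NIECE risk at $u^*/n=1$ is absent for the sample estimator when $p/n$ stays away from one.

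Asymptotic normality of finitely many sample eigenvector projections is known \citep{BKYY,DLY}. This does not determine the prediction risk, which couples all pairs of PCs. Our main step is an entropy bound: once a little Gaussian noise is added to the design, blocks of neighboring singular vectors can be rotated independently at negligible cost. We then remove the noise by adapting the comparison methods of \citet{KY13} and \citet{BY} to the whole coefficient matrix.

Section \ref{sec:setup} writes the estimators in a common form, and Section \ref{sec:pool} defines their pooled versions. Section \ref{sec:theory} states the results and Section \ref{sec:disc} discusses their scope. All proofs are in the appendix.

\section{PCR, Ridge, NIECE, and EgReg}\label{sec:setup}
We observe $Y=X\beta+E$, where $X$ is $n\times p$, $Y$ and $E$ are $n\times q$, and $\beta$ is deterministic. The rows of $X$ have covariance $\Sigma$ and those of $E$ have covariance $\Se$. Put $S=X'X/n$, $K=XX'/n$ and $S_{xy}=X'Y/n$. Let $r$ be the rank of $X$, and fix a singular value decomposition depending only on $X$:
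\[
X/\sqrt n=\sum_{j=1}^r\sigma_ju_jv_j',\qquad \sigma_1\ge\dots\ge\sigma_r>0,\qquad s_j=\sigma_j^2 .
\]
The coordinate of the response along the $j$th PC is $a_j=Y'u_j\in\mathbb R^q$. The sample envelope score is $\|S_{xy}'v_j\|^2=\phi_j/n$, where $\phi_j=s_j\|a_j\|^2$. A weight function $w$ defines the estimator
\begin{equation}\label{eq:est}
\hat\beta^w=\sum_{j=1}^r w(s_j,\phi_j)\,\frac{v_ja_j'}{\sqrt{ns_j}} .
\end{equation}

The EgReg estimator $\hat\beta^E(d,\lambda)$ gives weight $\phi_j/(\phi_j+n\lambda)$ to the PCs with $j\le d$. The NIECE estimator $\hat\beta^N(d,u)$ gives weight one to the $u$ PCs with the largest scores among $j\le d$. Both give weight zero to all other PCs. Table \ref{tab} lists the corresponding weight functions, with $d$, $n\lambda$ and $u$ replaced by a variance cutoff $s_0$, a penalty $\ell$ and a score threshold $t$.

\begin{table}[h]
\centering
\caption{Weight functions of four PC-based methods}\label{tab}
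\begin{tabular}{ll}
\toprule
Ridge & $w^R_\lambda=s/(s+\lambda)$\\
PCR & $\one\{s>s_0\}$\\
EgReg & $w^E_{\ell}=\one\{s>s_0\}\,\phi/(\phi+\ell)$\\
NIECE & $w^N_{t}=\one\{s>s_0,\ \phi\ge t\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Pooled Envelope Estimators}\label{sec:pool}
The population envelope is the sum of the projections of $\spn(\Sigma\beta)$ onto the eigenspaces of $\Sigma$ \citep{Cook2010}. We mimic this construction after merging nearby sample eigenvalues. Fix $\delta>0$, let $J$ range over the intervals $(k\delta,(k+1)\delta]$, $k\ge0$, and let $\one_J(S)$ be the spectral projection of $S$ onto $J$. Given an estimator $\hat\beta$, define
\begin{equation}\label{eq:pool}
\hat{\mathcal E}_\delta=\sum_J\spn\{\one_J(S)S_{xy}\},\qquad \bar\beta_\delta=P_{\hat{\mathcal E}_\delta}\hat\beta ,
\end{equation}
where $P$ denotes orthogonal projection. We call $\bar\beta_\delta$ the \emph{pooled} version of $\hat\beta$. For $q=1$ it replaces the weights within each interval by their score-weighted average. Sharing a weight across neighboring coefficients is familiar from block thresholding \citep{Cai}.

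\section{Theory}\label{sec:theory}
\subsection{Prediction risk}
The loss at a new observation and the prediction risk are
\[
L(\hat\beta)=\tr\{(\hat\beta-\beta)'\Sigma(\hat\beta-\beta)\},\qquad R(\hat\beta\mid X)=\E[L(\hat\beta)\mid X].
\]
The expectation includes the randomness of the scores. Throughout, $q$ is fixed, $p/n\to\gamma\in(0,\infty)$, and we assume the following.
\begin{itemize}
\item[(A1)] $X=Z\Sigma^{1/2}$, where the entries of $Z$ are i.i.d.\ from a fixed law with mean zero, variance one and a finite moment of order $4+\delta_0$ for some $\delta_0>0$. The rows of $E$ are independent of $X$ and i.i.d.\ from a fixed law with mean zero, positive definite covariance $\Se$ and finite fourth moments.
\item[(A2)] The eigenvalues of $\Sigma$ lie in a fixed interval $[\tau_-,\tau_+]\subset(0,\infty)$, and their empirical distribution converges weakly to $H$. The $q\times q$ matrix-valued measures $A\mapsto\beta'\one_A(\Sigma)\beta$ converge weakly to $H_\beta$.
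\end{itemize}
Spikes are allowed, and $H_\beta$ may be singular with respect to $H$. The envelope may have any dimension.

\subsection{Limiting prediction risk}
\subsubsection{Spectral quantities}
The empirical spectral distribution of $K$ converges to the law $\mu$ whose Stieltjes transform $m(z)=\int(s-z)^{-1}d\mu(s)$ is, for $z\in\mathbb C^+$, the unique solution in $\mathbb C^+$ of
\begin{equation}\label{eq:mp}
z=-\frac1m+\gamma\int\frac{\tau\,dH(\tau)}{1+\tau m}
\end{equation}
\citep{Silv}. The function $m$ extends continuously to $(0,\infty)$, where $\mu$ has density $\rho=\im m/\pi$ and total mass $\min(1,\gamma)$ \citep{SC}. We call $\cB=\{s>0:\rho(s)>0\}$ the \emph{bulk}. On $\cB$ define
\[
\Omega(s)=\Se+\int\frac{\tau\,dH_\beta(\tau)}{|1+\tau m(s)|^2},\qquad a(s)\sim N_q\{0,\Omega(s)\},\qquad d\varpi(s)=\frac{\rho(s)\,ds}{|m(s)|^2}.
\]
The vector $a(s)$ describes a typical $a_j$ with $s_j$ near $s$. The measure $\varpi$ is the limit of $n^{-1}\sum_js_j(v_j'\Sigma v_j)\delta_{s_j}$, as in \citet{LP}.

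Let $\nu$ be the positive semidefinite matrix-valued measure on $[0,\infty)$ with
\begin{equation}\label{eq:nu}
\int\frac{d\nu(s)}{s-z}=m(z)\Se+\int\frac{\tau m(z)}{1+\tau m(z)}\,dH_\beta(\tau).
\end{equation}
It is the limit of $A\mapsto Y'\one_A(K)Y/n$. It has density $\Omega\rho$ on $\cB$, and it may have mass elsewhere, for example at outlying eigenvalues. For a $q\times q$ matrix function $h$, put $\|h\|_\nu^2=\int\tr(h'\,d\nu\,h)$. For continuously differentiable $h$, put
\begin{equation}\label{eq:T}
(Th)(s)=\Big(s-\gamma\int\tau\,dH\Big)h(s)-\int\frac{h(s)-h(x)}{s-x}\,d\varpi(x).
\end{equation}
Lemma \ref{lem:lin} shows that $\|Th\|_\nu^2\le\tau_+\|\sqrt s\,h\|_\nu^2$. Hence $T$ extends uniquely, by continuity, to all $h$ with $\|\sqrt s\,h\|_\nu<\infty$. We set
\[
\cL(h)=\|I_q-Th\|_\nu^2-\tr\Se .
\]
This is the limiting risk of the linear filter $h$, written as a leave-one-out error. For $q=1$ and continuous $h$ it is another form of the limit found by \citet{Stark}.

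\subsubsection{Risks of EgReg and NIECE}
Call a bounded Borel function $w$ on $(0,\infty)\times[0,\infty]$ \emph{regular} if it is continuous off finitely many lines $\{s=s_0\}$ with $s_0\in\cB$ and $\{\phi=t\}$ with $t<\infty$. When $\gamma=1$ we also require $|w(s,\phi)|\le C(s+\phi)$. Write $w_s=w(s,s\|a(s)\|^2)$ and define
\begin{align*}
h_w(s)&=\begin{cases}s^{-1}\Omega(s)^{-1}\E[w_s\,a(s)a(s)'],&s\in\cB,\\ s^{-1}w(s,\infty)I_q,&s\in(0,\infty)\setminus\cB,\end{cases}\\
\Delta(w)&=\int_\cB\E\big\|s^{-1}w_s\,a(s)-h_w(s)'a(s)\big\|^2\,d\varpi(s).
\end{align*}
The value $h_w(0)$ is irrelevant. Thus $h_w$ is the best linear approximation to the rule $w$, and $\Delta(w)$ measures the remainder.

\begin{thm}\label{thm:main}
Assume (A1) and (A2). For every regular $w$, both $L(\hat\beta^w)$ and $R(\hat\beta^w\mid X)$ converge in probability to the finite limit
\begin{equation}\label{eq:main}
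\cR(w)=\cL(h_w)+\Delta(w).
\end{equation}
Suppose further that either $d=r$ and $s_0=0$, or $d/n\to\mu((s_0,\infty))$ with $s_0\in\cB$.
\begin{itemize}
\item[(i)] If $n\lambda\to\ell\in(0,\infty)$, the loss and the risk of $\hat\beta^E(d,\lambda)$ converge in probability to $\cR(w^E_\ell)$.
\item[(ii)] If $u/n\to\int_{s_0}^\infty \Pr\{s\|a(s)\|^2\ge t\}\rho(s)\,ds$ with $t\in[0,\infty)$, the loss and the risk of $\hat\beta^N(d,u)$ converge in probability to $\cR(w^N_t)$. In the case $\gamma=1$, $s_0=0$, we require $t>0$ and assert convergence of the loss only.
\end{itemize}
\end{thm}

The scaling $n\lambda\to\ell$ puts the penalty on the scale of the bulk scores. As $t$ varies, part (ii) covers every limit of $u/d$ in $(0,1]$. For weights that ignore the scores, $\Delta(w)=0$. In particular, taking $\Sigma=I$, $p=u^*$ and $w=w^R_\lambda$ or $w\equiv1$ gives the two oracle limits of \citet{JK}.

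\subsection{Risk comparisons}
\subsubsection{The cost of estimating the scores}
The term $\Delta(w)$ can be removed without knowing any population quantity.

\begin{thm}\label{thm:pool}
Let $\hat\beta$ be any estimator in Theorem \ref{thm:main}, with limiting weight $w$. For every $\epsilon>0$ and all sufficiently small fixed $\delta$,
\[
\Pr\big\{|L(\bar\beta_\delta)-\{\cR(w)-\Delta(w)\}|>\epsilon\big\}\to0 .
\]
Moreover, $\Delta(w^E_\ell)>0$ and $\Delta(w^N_t)>0$ for all $\ell,t\in(0,\infty)$.
\end{thm}

Pooling therefore strictly lowers the limiting loss of EgReg, and that of NIECE whenever it discards a positive fraction of its $d$ candidates.

\subsubsection{Isotropic predictors}
\begin{thm}\label{thm:iso}
Let $\Sigma=I$ and $\beta'\beta\to B$, with $c^2=\tr B>0$. Then $\Omega(s)=\Se+sB/\gamma$ and, writing $a=a(s)$,
\begin{equation}\label{eq:iso}
\cR(w)=c^2+\int_\cB\E\big[(w_s^2-2w_s)\|a\|^2+2w_s\,a'\Omega(s)^{-1}\Se a\big]\frac{\rho(s)}s\,ds .
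\end{equation}
Fix a cutoff $s_0\in\cB\cup\{0\}$ and put $\lambda^*=\gamma\tr\Se/c^2$.
\begin{itemize}
\item[(i)] If $\gamma\ne1$ or $s_0>0$, then $\cR(w^E_\ell)<\cR(w^N_0)$ for all small $\ell>0$.
\item[(ii)] If $q=1$, or more generally if $B$ and $\Se$ are multiples of $I_q$, then
\[
\cR(w^R_{\lambda^*})<\inf_{\ell>0}\cR(w^E_\ell)<\inf_{t>0}\cR(w^N_t).
\]
\end{itemize}
\end{thm}

Part (ii) compares EgReg with optimally tuned NIECE. It also shows that EgReg with sample scores cannot reach the ridge risk, which is the value given by the oracle analysis at $u^*=p$.

Theorem \ref{thm:main} also locates the double descent peak. The limiting loss of NIECE is finite for every positive limit of $u/n$, unless both $p/n$ and $u/n$ tend to one. The double descent experiment of \citet{JK} has $\Sigma=I$, $p\approx1.5u^*$, $u=\min(u^*,n-1)$ and $c^2=\tr\Se=10$. At $u^*/n=1$ the oracle formula is infinite. Formula \eqref{eq:iso}, with $w\equiv1$ and $\gamma=3/2$, gives $c^2(1-1/\gamma)+\tr\Se/(\gamma-1)=70/3$.

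\subsubsection{Anisotropic predictors}
Neither inequality in Theorem \ref{thm:iso}(ii) holds in general, even up to a constant.

\begin{thm}\label{thm:rev}
For every $A>0$, each of the following occurs in some model satisfying (A1) and (A2) in which $q=1$ and $\Sigma$ has only the eigenvalues $1$ and $2$.
\begin{itemize}
\item[(i)] $\inf_{\ell,s_0}\cR(w^E_\ell)>A\,\cR(w^N_t)$ for some $t>0$, where NIECE uses $s_0=0$.
\item[(ii)] $\inf_{\lambda>0}\cR(w^R_\lambda)>A\,\cR(w^E_\ell)$ for some $\ell>0$, where EgReg uses $s_0=0$.
\end{itemize}
\end{thm}

In both examples the signal lies in a small eigenspace of low variance. Part (ii) supports the empirical finding of \citet{JK} that EgReg gains over ridge in such models. Part (i) shows that selection can gain much more than shrinkage there.

\section{Discussion}\label{sec:disc}
When $p$ is proportional to $n$, the score of a bulk PC behaves like the squared length of a single Gaussian vector. It carries information about the signal through $\Omega(s)$, but it never concentrates. The two terms of \eqref{eq:main} separate this information from the noise, and pooling keeps the first while discarding the second.

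We do not claim that the pooled estimator is the best linear filter; \citet{Lu} address that problem. Our results concern deterministic tuning sequences and bounded spectra, and they give no rates. Cross-validated tuning, rapidly decaying spectra and a growing number of responses remain to be treated.

\appendix
\section{Theoretical Proofs}

Write $\langle A,B\rangle_Q=\tr(A'QB)$ and $\|A\|_Q^2=\langle A,A\rangle_Q$, so that $\|\cdot\|_I=\|\cdot\|_F$. Unmarked norms are Euclidean or operator norms. For $f:(0,\infty)\times\mathbb R^q\to\mathbb R^q$ and a matrix function $h$, put
\[
b[f]=n^{-1/2}\sum_j\sigma_jv_jf(s_j,a_j)',\qquad b_h=b[h(s)'a].
\]
Then $\hat\beta^w=b[wa/s]$, and $b_h$ is the ridge estimator when $h=(s+\lambda)^{-1}I_q$.

Besides the facts on $\mu$ stated in Section \ref{sec:theory}, we use the theorem of \citet{BaiYin}. For i.i.d.\ centered entries with variance $v$ and finite fourth moment, the largest and the $\min(n,p)$th singular values of $Z/\sqrt n$ converge to $\sqrt v(1+\sqrt\gamma)$ and $\sqrt v|1-\sqrt\gamma|$. So, with probability tending to one, all $s_j$ lie in a fixed interval $[0,\bar s]$, and they are bounded away from zero if $\gamma\ne1$.

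The central step is the following statement. Let $\theta$ be smooth with compact support in $\cB\times[0,\infty)$, and set
\[
f(s,a)=\theta(s,\|a\|^2)a,\quad h_f(s)=\Omega(s)^{-1}\E[a(s)f(s,a(s))'],\quad f^\perp(s,a)=f(s,a)-h_f(s)'a .
\]
The function $h_f$, extended by zero off $\cB$, is continuous. Put $d\varpi_I=s\,d\mu$ and $\varpi_\Sigma=\varpi$.

\begin{prop}\label{prop:key}
For $Q\in\{I,\Sigma\}$ and every continuous matrix function $h$, in probability,
\[
\|b[f^\perp]\|_Q^2\to\int\E\|f^\perp(s,a(s))\|^2d\varpi_Q(s),\qquad \langle b[f^\perp],b_h\rangle_Q\to0,\qquad\langle b[f^\perp],\beta\rangle_Q\to0 .
\]
\end{prop}

Sections \ref{app:prelim} and \ref{app:lin} supply the tools, Sections \ref{app:gauss} and \ref{app:comp} prove the proposition, and Section \ref{app:thms} deduces the theorems. In Sections \ref{app:prelim}, \ref{app:gauss} and \ref{app:comp} we condition on the errors, so that $E$ is deterministic with $E'E/n\to\Se$.

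\subsection{Resolvent estimates}\label{app:prelim}
\paragraph{Truncation.} Choose $\kappa\in(0,1/4)$ so that $L_n=n^{1/2-2\kappa}$ satisfies $L_n^{-4-\delta_0}=o(n^{-2})$. For an entry $z$ of $Z$, let $A$ be the union of $\{|z|>L_n\}$ and an independent event of probability $L_n^{-4-\delta_0}$. Then $\Pr(A)\asymp L_n^{-4-\delta_0}$, and H\"older's inequality gives $\E[z^2\mid A]\le CL_n^2$. On $A$, replace $z$ by its conditional mean plus or minus its conditional standard deviation, with a fair sign. This preserves the first two moments, keeps the third absolute moment bounded, and leaves $Z$ unchanged with probability tending to one. We may therefore assume $|z|\le CL_n$.

Let $Z^\circ$ be an independent standard Gaussian matrix, and put
\[
W(t)=n^{-1/2}\{e^{-t/2}Z+(1-e^{-t})^{1/2}Z^\circ\},\qquad 0\le t\le t_n=n^{-0.6}.
\]
In this subsection $X/\sqrt n=W\Sigma^{1/2}$ with $W=W(t)$ for any such $t$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$, uniformly in $t$ and in any deterministic vectors involved. We write $A\prec B$ if $|A|\le n^\epsilon B$ w.o.p.\ for every $\epsilon>0$.

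Write $\partial_{ik}=\partial/\partial W_{ik}$. If $F$ and its first two derivatives are bounded by a power of $n$, Taylor expansion at $W_{ik}=0$ gives, for every $D$,
\begin{equation}\label{eq:stein}
\big|\E[W_{ik}F]-n^{-1}\E[\partial_{ik}F]\big|\le Cn^{-3/2}\E\sup_{|W_{ik}|\le n^{-\kappa}}|\partial_{ik}^2F|+O(n^{-D}).
\end{equation}

\paragraph{The resolvent.} For $\zeta=x+\ii\eta$ with $\eta>0$, define
\[
M=\frac1{\sqrt n}\begin{pmatrix}0&X'\\X&0\end{pmatrix},\qquad
G(\zeta)=(M-\zeta)^{-1},\qquad \sfc(x)=\begin{pmatrix}x\beta\\E/\sqrt n\end{pmatrix}.
\]
The diagonal blocks of $G$ are $\zeta(S-\zeta^2)^{-1}$ and $\zeta(K-\zeta^2)^{-1}$, and the upper right block is $X'(K-\zeta^2)^{-1}/\sqrt n$. The vector $\psi_j=(v_j',u_j')'/\sqrt2$ is an eigenvector of $M$ with eigenvalue $\sigma_j$, and $\psi_j'\sfc(\sigma_j)=a_j'/\sqrt{2n}$.

Let $e_i$ be the $(p+i)$th coordinate vector, and let $\xi_k$ be the $k$th column of $\Sigma^{1/2}$ padded with $n$ zeros. Then $\partial_{ik}G=-GM_{ik}G$, where $M_{ik}=e_i\xi_k'+\xi_ke_i'$. By an \emph{entry} of $G$ we mean $\su'G\sv$ for deterministic real vectors of bounded norm. We use three elementary facts.
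\begin{itemize}
\item[(R1)] $\|G\sv\|^2=\im(\sv'G\sv)/\eta$. This quantity decreases in $\eta$, while $\eta\im(\sv'G\sv)$ increases.
\item[(R2)] If the entries are $O(1)$ at $x+\ii\eta$, they are $O(\eta/\eta')$ at $x+\ii\eta'$ for $\eta'\le\eta$. This follows by integrating $|\partial_\eta\su'G\sv|\le\|G\su\|\|G\sv\|$ and using (R1).
\item[(R3)] Suppose the entries are $O(\Lambda)$ with $1\le\Lambda\le n^{\kappa/2}$. Changing one $W_{ik}$ by $O(n^{-\kappa})$ changes each entry by $O(\Lambda^2n^{-\kappa})$, and changes $|e_i'G\sv|+|\xi_k'G\sv|$ by at most a factor two. This follows from the resolvent identity.
\end{itemize}

The next lemma is a weak form of the anisotropic local law of \citet{KY17}. We prove it under our hypotheses by the method of \citet{HKR}. Put $\cB^{1/2}=\{x>0:x^2\in\cB\}$, $g^\circ=\zeta m(\zeta^2)$ and
\[
\Pi(\zeta)=\diag\{-(\zeta+g^\circ\Sigma)^{-1},\ g^\circ I_n\}.
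\]

\begin{lem}\label{lem:local}
Let $\mathcal I\subset\cB^{1/2}$ be compact and $\epsilon>0$. For deterministic unit vectors $\su,\sv$, w.o.p., $|\su'\{G(\zeta)-\Pi(\zeta)\}\sv|\le\epsilon$ for all $x\in\mathcal I$ and $n^{-1+\epsilon}\le\eta\le1$.
\end{lem}

\begin{proof}
Put $P_1=\diag(\Sigma,0)$, $P_2=\diag(0,I_n)$, $g_l=n^{-1}\tr(P_lG)$ and $\cS=g_2P_1+g_1P_2$. Let $\Lambda=n^{\kappa'}$, with $\kappa'$ sufficiently small in terms of $\epsilon$ and $\kappa$.

\emph{Step 1: an approximate equation.} Suppose that the entries of $G(\zeta)$ are $O(\Lambda)$ w.o.p. We claim that
\[
D=\su'(M+\cS)G\sv=\su'\{I+(\zeta+\cS)G\}\sv
\]
satisfies $|D|\le\Lambda^{-2}$ w.o.p. We have $\su'MG\sv=\sum_{ik}W_{ik}F_{ik}$ with $F_{ik}=\su'M_{ik}G\sv$. Insert this in one factor of $\E|D|^{2l}$, $l\ge2$, and apply \eqref{eq:stein} to $F_{ik}D^{l-1}\bar D^l$. Three kinds of terms arise.

First, by (R1),
\[
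n^{-1}\sum_{ik}\partial_{ik}F_{ik}+\su'\cS G\sv=-n^{-1}\su'(P_1GP_2+P_2GP_1)G\sv=O\{\Lambda/(n\eta)\}.
\]

Second, $n^{-1}\sum F_{ik}\partial_{ik}$ is differentiation in the direction $n^{-1}\sum F_{ik}M_{ik}$. This matrix is $n^{-1}\{P_2\su(P_1G\sv)'+P_1\su(P_2G\sv)'\}$ plus its transpose. By (R1), the derivative of any entry in this direction is $O\{\Lambda^2/(n\eta)\}$. Since $g_1$ and $g_2$ are averages of entries, the derivatives of $D$ and $\bar D$ are $O\{\Lambda^3/(n\eta)\}$.

Third, $F_{ik}$ and its first two derivatives in $W_{ik}$ are bounded by
\[
C\Lambda^2(|\su'e_i|+|\su'\xi_k|)(|e_i'G\sv|+|\xi_k'G\sv|).
\]
By Cauchy--Schwarz, the sum of these bounds over $i,k$ is at most $C\Lambda^2n\|G\sv\|$. Also, $D$ and its first two derivatives are $O(\Lambda^4)$. By (R3), the same bounds control the suprema in \eqref{eq:stein}, over which $D$ varies by $O(\Lambda^3n^{-\kappa})$.

Together these give
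\[
\E|D|^{2l}\le C_l\,\vartheta\,\E(|D|+\vartheta)^{2l-3},\qquad \vartheta=\Lambda^{C}\{(n\eta)^{-1/2}+n^{-\kappa}\},
\]
where the exponent $C$ does not depend on $l$. Thus $(\E|D|^{2l})^{1/2l}\le C_l\vartheta^{1/3}\le C_l\Lambda^{-3}$, and Markov's inequality proves the claim.

\emph{Step 2: inversion.} Suppose also that $\im(\zeta+g_l)\ge c/\Lambda$ for $l=1,2$, so that $\|(\zeta+\cS)^{-1}\|\le C\Lambda$. Apply Step 1 to the real and imaginary parts of $(\zeta+\tilde g_2P_1+\tilde g_1P_2)^{-1}\su$, for $(\zeta,\tilde g_1,\tilde g_2)$ in a deterministic grid of polynomially small mesh satisfying the same bounds. Taking the grid point nearest to $(\zeta,g_1,g_2)$ gives, w.o.p.\ and uniformly in $\zeta$,
\begin{equation}\label{eq:inv}
\su'G\sv=-\su'(\zeta+\cS)^{-1}\sv+O(\Lambda^{-1}).
\end{equation}
Averaging diagonal entries yields $g_2=-(\zeta+g_1)^{-1}+o(1)$ and $g_1=-n^{-1}\tr\Sigma(\zeta+g_2\Sigma)^{-1}+o(1)$. If $g_2$ lies in a fixed compact subset of $\mathbb C^+$, it follows that $g_2=\Phi_\zeta(g_2)+o(1)$, where
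\[
\Phi_\zeta(g)=-\Big\{\zeta-\gamma\int\frac{\tau\,dH(\tau)}{\zeta+g\tau}\Big\}^{-1}.
\]
For $x\in\mathcal I$ and $0\le\eta\le1$, this is an analytic self-map of $\mathbb C^+$. It is not the identity, since $\Phi_\zeta(\ii y)\to-1/\zeta$ as $y\to\infty$. By the Schwarz lemma it has at most one fixed point. By \eqref{eq:mp}, $g^\circ$ is a fixed point, and $\im g^\circ\ge c$ on this compact set of $\zeta$. Compactness now gives $g_2=g^\circ+o(1)$ uniformly, and \eqref{eq:inv} gives $\su'(G-\Pi)\sv=o(1)$.

\emph{Step 3: induction on the scale.} At $\eta=1$ the hypotheses of Steps 1 and 2 are automatic, and the equation for $g_2$ places it in a compact subset of $\mathbb C^+$. Suppose the conclusion holds, with every fixed tolerance, down to $\eta$. Then $\im g_l\ge c$ at $\eta$. By (R1) and (R2), the entries are $O(\Lambda)$ and $\im g_l\ge c/\Lambda$ down to $\eta/\Lambda$. On that range Step 2 shows that $|g_2-g^\circ|$ is either $o(1)$ or larger than a fixed constant. Continuity in $\eta$ excludes the second case. Finitely many steps reach $n^{-1+\epsilon}$.
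\end{proof}

By Lemma \ref{lem:local} and (R2), the following hold uniformly for $x$ and $\sigma_j$ in a compact subset of $\cB^{1/2}$ and for $\eta\le1/n$:
\begin{equation}\label{eq:micro}
\su'G(x+\ii\eta)\sv\prec(n\eta)^{-1},\qquad \#\{l:|\sigma_l-x|\le1/n\}\prec1,\qquad n(\su'\psi_j)^2\prec1 .
\end{equation}
In particular, $\|a_j\|\prec1$ for such $j$.

\subsection{Linear filters}\label{app:lin}
Apply Lemma \ref{lem:local} at fixed $\zeta$ in an open set, and extend to other $z=\zeta^2$ by Vitali's theorem. We obtain the weak limits, in probability,
\begin{equation}\label{eq:global}
n^{-1}Y'\one_{(\cdot)}(K)Y\to\nu,\qquad n^{-1}\sum_js_j(v_j'Qv_j)\delta_{s_j}\to\varpi_Q,
\end{equation}
and also $\max_i|(K+\lambda)^{-1}_{ii}-m(-\lambda)|\to0$ for $\lambda>0$. The first limit is identified by \eqref{eq:nu}. For $Q=\Sigma$, the second has Stieltjes transform
\begin{equation}\label{eq:varpi}
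\lim n^{-1}\tr\{\Sigma S(S-z)^{-1}\}=\gamma\int\tau\,dH-z-1/m(z).
\end{equation}
It is dominated by $\tau_+s\,d\mu$, so it is carried by $\cB$. Stieltjes inversion on $\cB$ gives the densities of $\nu$ and $\varpi$ stated in Section \ref{sec:theory}.

The next proof uses the leave-one-out argument for ridge regression; see \citet{Hastie} and \citet{Patil}.

\begin{lem}\label{lem:lin}
We have $\|Th\|_\nu^2\le\tau_+\|\sqrt s\,h\|_\nu^2$ for $h\in C^1$. For continuous $h$, $\|b_h\|_F^2\to\|\sqrt s\,h\|_\nu^2$ and $L(b_h)\to\cL(h)$ in probability.
\end{lem}

\begin{proof}
The limit of $\|b_h\|_F^2$ follows from \eqref{eq:global}. Suppose first that $h=\sum_\lambda(s+\lambda)^{-1}A_\lambda$ is a finite sum with $\lambda>0$ and constant matrices $A_\lambda$. By \eqref{eq:T} and \eqref{eq:varpi},
\[
Th=\sum_\lambda\Big\{1-\frac1{m(-\lambda)(s+\lambda)}\Big\}A_\lambda .
\]
We may assume that the entries of $Z$ and $E$ are bounded. Indeed, $b_h$ is Lipschitz in $(Z,E)/\sqrt n$ on sets bounded in operator norm. Truncating at a large constant and restandardizing changes these matrices by little, by the Bai--Yin theorem and the law of large numbers.

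Let $x_i'$ and $y_i'$ be the rows of $X$ and $Y$. Let $b^{(i)}$ be $b_h$ computed without observation $i$, keeping the normalization $1/n$. The Sherman--Morrison formula shows that deleting an observation changes the estimator by $O(n^{-1/2})$ in every moment norm, and that
\[
x_i'b^{(i)}=\sum_\lambda\Big[y_i'-\frac{\{(K+\lambda)^{-1}Y\}_{i\cdot}}{(K+\lambda)^{-1}_{ii}}\Big]A_\lambda .
\]
By \eqref{eq:global}, $n^{-1}\sum_i\|x_i'b^{(i)}\|^2\to\|Th\|_\nu^2$ and $n^{-1}\sum_i\|y_i'-x_i'b^{(i)}\|^2\to\|I-Th\|_\nu^2$.

Given the other observations, the $i$th summands have means $\|b^{(i)}\|_\Sigma^2$ and $L(b^{(i)})+\tr\Se$. After subtracting these means, distinct summands have covariance $O(n^{-1/2})$. To see this, delete both observations from both fits. This changes each summand by $O(n^{-1/2})$ in $L^2$, and makes the two conditionally independent and centered. Hence $\|b_h\|_\Sigma^2\to\|Th\|_\nu^2$ and $L(b_h)\to\cL(h)$.

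The inequality follows from $\|b_h\|_\Sigma^2\le\tau_+\|b_h\|_F^2$. The sums $h$ considered are dense in $C^1[0,\bar s]$ and in $C[0,\bar s]$, because their closure contains all polynomials in $(s+1)^{-1}$. This extends both claims.
\end{proof}

\subsection{Designs with a small Gaussian component}\label{app:gauss}
In this subsection $W=W(t_n)$. Since $\Sigma\succeq\tau_-I$, we can write, in distribution,
\[
X/\sqrt n=X_0+(t'/n)^{1/2}Z_1,\qquad t'=\tau_-(1-e^{-t_n})\asymp n^{-0.6}.
\]
Here $Z_1$ is standard Gaussian and independent of $X_0$, and $\|X_0\|\le C$ with probability tending to one. Give the pairs $(u_j,v_j)$ independent fair signs, which changes no estimator. Let $U$ and $V$ be the matrices of singular vectors. Conditionally on $X_0$, the density of $(\sigma,U,V)$, with respect to Lebesgue measure on ordered $\sigma$ and the uniform measures on $U$ and $V$, is proportional to
\begin{equation}\label{eq:dens}
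\prod_{j<l}(\sigma_j^2-\sigma_l^2)\prod_j\sigma_j^{|n-p|}\exp\Big\{-\frac n{2t'}\|\sigma\|^2+\frac n{t'}\sum_j\sigma_ju_j'X_0v_j\Big\}.
\end{equation}
Let $\cZ(\sigma)=\iint\exp\{(n/t')\sum_j\sigma_ju_j'X_0v_j\}\,dU\,dV$. The function $\log\cZ$ is convex and permutation invariant, so its partial derivatives are ordered like its arguments. These derivatives are $(n/t')\alpha_j$, where $\alpha_j=\E[u_j'X_0v_j\mid\sigma,X_0]$. Therefore
\begin{equation}\label{eq:mono}
\|X_0\|\ge\alpha_1\ge\dots\ge\alpha_r\ge-\|X_0\| .
\end{equation}
Both lemmas below rest on this monotonicity. Relative entropy has been used for eigenvectors along a stochastic flow by \citet{BL}; the argument here uses only the density \eqref{eq:dens}.

\begin{lem}\label{lem:rot}
Proposition \ref{prop:key} holds for $W(t_n)$.
\end{lem}

\begin{proof}
\emph{Step 1: windows.} Let $\mathcal I\subset\cB^{1/2}$ be a finite union of compact intervals such that $\theta(x^2,\cdot)=0$ for $x\notin\mathcal I$. Partition it into $O(1/\delta_n)$ intervals $J$ of length comparable to $\delta_n=n^{-0.9}$, with midpoints $x_J$. Let $n_J$ be the number of $\sigma_j$ in $J$, and let $U_J$ and $V_J$ collect their singular vectors. Put
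\[
A_J=\sqrt n\,x_JV_J'\beta+U_J'E .
\]
The rows of the $A_J$ differ from the corresponding $a_j'$ by a total squared error $O(n\delta_n^2)$. We claim that, with probability tending to one and uniformly in $J$,
\begin{equation}\label{eq:window}
n_J=n|J|\{2x_J\rho(x_J^2)+o(1)\},\qquad A_J'A_J/n_J=\Omega(x_J^2)+o(1).
\end{equation}
Take $\eta=n^{-0.95}$. By Lemma \ref{lem:local}, the spectral measure of $M$ at a deterministic unit vector gives mass $O(\eta)$ to intervals of length $\eta$ near $\mathcal I$. Smoothing with the Poisson kernel of width $\eta$ therefore changes the mass of $J$ by $O(\eta\log n)=o(\delta_n)$. By polarization,
\[
\su'\one_J(M)\sv=|J|\{\pi^{-1}\im\su'\Pi(x_J)\sv+o(1)\}.
\]
Now \eqref{eq:window} follows from $n_J=2\sum_ie_i'\one_J(M)e_i$ and $A_J'A_J=2n\,\sfc(x_J)'\one_J(M)\sfc(x_J)$.

\emph{Step 2: the entropy bound.} The product of the orthogonal groups $O(n_J)$ acts by $(U_J,V_J)\mapsto(U_JO_J,V_JO_J)$, and it sends $A_J$ to $O_J'A_J$. Let $\cF$ be generated by $X_0$, $\sigma$ and the orbit of $(U,V)$. The quantities in \eqref{eq:window} are $\cF$-measurable. Choose an $\cF$-measurable representative $U_J^0,V_J^0,A_J^0$ of the orbit.

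By \eqref{eq:dens}, the rotations $O_J$ from this representative are independent given $\cF$. The density of $O_J$ with respect to Haar measure is proportional to $e^{\Psi_J}$, where $\Psi_J=(n/t')\sum_{\sigma_j\in J}\sigma_ju_j'X_0v_j$. Let $\mathrm{KL}_J$ be its relative entropy, and let $\bar\sigma_J$ be the mean of the $\sigma_j$ in $J$. By Jensen's inequality,
\[
\mathrm{KL}_J\le\E[\Psi_J\mid\cF]-\E_{\rm Haar}\Psi_J=\frac n{t'}\sum_{\sigma_j\in J}(\sigma_j-\bar\sigma_J)\E[u_j'X_0v_j\mid\cF].
\]
Consequently,
\[
\E[\mathrm{KL}_J\mid\sigma,X_0]\le\frac{Cn\,n_J\delta_n}{t'}\Big(\max_{\sigma_j\in J}\alpha_j-\min_{\sigma_j\in J}\alpha_j\Big).
\]
By \eqref{eq:mono}, the oscillations sum over $J$ to at most $2\|X_0\|$. On the event where $\|X_0\|\le C$ and all $n_J\le Cn\delta_n$, we obtain
\[
\delta_n\sum_J\E[\mathrm{KL}_J\mid\sigma,X_0]\le Cn^2\delta_n^3/t'=O(n^{-0.1}).
\]
By Pinsker's inequality and Cauchy--Schwarz, we can couple the $O_J$ with rotations $O_J^*$, independent and Haar given $\cF$, so that $\delta_n\sum_J\one\{O_J\ne O_J^*\}\to0$ in probability.

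\emph{Step 3: reduction to Haar rotations.} The function $f^\perp$ is uniformly Lipschitz in $a$. It satisfies $\|f^\perp(s,a)\|\le C\|a\|$, and $\|f^\perp(s,a)-f^\perp(\tilde s,a)\|=o(1)\|a\|$ as $|s-\tilde s|\to0$. Applying it row by row, we therefore have
\[
b[f^\perp]=n^{-1/2}\sum_Jx_JV_J^0\,O_Jf^\perp(x_J^2,O_J'A_J^0)+o_P(1)
\]
in Frobenius norm. The summands lie in orthogonal subspaces and have squared norm $O(\delta_n)$. By Step 2, we may replace every $O_J$ by $O_J^*$.

In the same way, $b_h$ is within $o_P(1)$ of an $\cF$-measurable matrix of bounded norm, because $V_JA_J$ is invariant under the rotations. From now on we condition on $\cF$ and assume \eqref{eq:window}.

The matrix $O_J^{*\prime}A_J^0$ has the law of $\Gamma(\Gamma'\Gamma)^{-1/2}(A_J'A_J)^{1/2}$, where $\Gamma$ is $n_J\times q$ standard Gaussian. It is thus within $o_P(\sqrt{n_J})$ of a matrix whose rows are independent copies of $a(x_J^2)$. Let $P_J$ project onto $\spn(A_J^0)$, and put
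\[
F_J=O_J^*f^\perp(x_J^2,O_J^{*\prime}A_J^0),\qquad e(s)=\E\|f^\perp(s,a(s))\|^2.
\]
We have $\|P_JF_J\|_F=\|(A_J'A_J)^{-1/2}A_J^{0\prime}F_J\|_F$ and $\E[a(s)f^\perp(s,a(s))']=0$. The law of large numbers and the bound $\|F_J\|_F^2\le Cn_J$ therefore give, uniformly in $J$,
\[
\E\|P_JF_J\|_F^2=o(n_J),\qquad\E\|F_J\|_F^2=n_J\{e(x_J^2)+o(1)\}.
\]
So $b[f^\perp]=\sum_Jb_J+o_P(1)$, where the matrices $b_J=n^{-1/2}x_JV_J^0(I-P_J)F_J$ are independent.

\emph{Step 4: moments.} The law of $(I-P_J)F_J$ is invariant under left multiplication by orthogonal matrices that fix $A_J^0$. Hence $\E b_J=0$ and
\begin{equation}\label{eq:cov}
\E b_Jb_J'=n^{-1}x_J^2\{e(x_J^2)+o(1)\}\,V_J^0(I-P_J)V_J^{0\prime}\preceq Cn^{-1}V_JV_J'.
\end{equation}
For any $\cF$-measurable $B$, it follows that $\E\langle\sum_Jb_J,B\rangle_Q^2\le C\|QB\|_F^2/n$. This proves the two orthogonality statements.

In $\|\sum_Jb_J\|_Q^2$, the off-diagonal terms are centered, and uncorrelated for distinct unordered pairs. By \eqref{eq:cov}, their sum has variance at most
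\[
Cn^{-2}\sum_{J,\tilde J}\|V_J'QV_{\tilde J}\|_F^2\le Cn^{-2}\|Q\|_F^2\to0 .
\]
The diagonal terms are independent and $O(\delta_n)$, so their sum has variance $O(\delta_n)$. Since $P_J$ has rank $q$, its mean is
\[
n^{-1}\sum_Jx_J^2e(x_J^2)\tr(V_J'QV_J)+o(1).
\]
By \eqref{eq:global}, this converges to $\int e\,d\varpi_Q$.
\end{proof}

\begin{lem}\label{lem:gap}
Let $\mathcal I\subset\cB^{1/2}$ be compact. For $W(t_n)$, uniformly in $j<r$ and $n^{-2}\le\omega\le n^{-1}$,
\[
\Pr(\sigma_j\in\mathcal I,\ \sigma_j-\sigma_{j+1}\le\omega)\le n^{1+o(1)}\omega .
\]
\end{lem}

\begin{proof}
Let $k=\lceil n^\epsilon\rceil$ with $\epsilon>0$ arbitrary. By \eqref{eq:micro}, we may restrict to configurations with at most $k$ singular values in each interval of length $1/n$ near $\mathcal I$. Set $\sigma_0=\infty$ and $\sigma_{r+1}=0$. Let $j_-\le j$ be the largest index, and $j_+\ge j+1$ the smallest, such that
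\[
\sigma_{j_--1}-\sigma_{j_-}\ge1/(nk),\qquad\sigma_{j_+}-\sigma_{j_++1}\ge1/(nk).
\]
The groups $\{j_-,\dots,j\}$ and $\{j+1,\dots,j_+\}$ each have at most $k$ elements, and $\sigma_{j_-}-\sigma_{j_+}\le3/n$. Fix $j_\pm$, and let $\mathcal A$ be the corresponding set of configurations in the event of the lemma. Let $\mathsf e$ be the uniform probability vector on the first group minus that on the second.

Let $\mathsf p$ be the density of $\sigma$ given $X_0$. For $\sigma\in\mathcal A$ and $0\le y\le y_0=1/(nk^3)$, the vector $\sigma+y\mathsf e$ remains ordered. We bound $\partial_y\log\mathsf p(\sigma+y\mathsf e)$ from below, factor by factor.
\begin{itemize}
\item The factor $\cZ$ contributes a nonnegative amount by \eqref{eq:mono}. So do the differences between two moving points.
\item The Gaussian factor contributes $O(1/t')$. The factors $\sigma_i+\sigma_l$ and $\sigma_i^{|n-p|}$ contribute $O(n)$.
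\item Differences between a moving and a fixed point contribute $O(nk^2+nk\log n)$, by the two gaps, the counting bound and $\|\mathsf e\|_1=2$.
\end{itemize}
Hence $\mathsf p(\sigma+y\mathsf e)\ge\mathsf p(\sigma)/2$ for large $n$. Along $\mathsf e$, the gap $\sigma_j-\sigma_{j+1}$ grows at rate at least $2/k$. So each line in this direction meets $\mathcal A$ in parameter length at most $k\omega$. It follows that
\[
\tfrac12y_0\Pr(\mathcal A\mid X_0)\le\int_0^{y_0}\!\int_{\mathcal A}\mathsf p(\sigma+y\mathsf e)\,d\sigma\,dy\le k\omega .
\]
Summing over at most $k^2$ pairs $j_\pm$ gives the bound $2nk^6\omega$.
\end{proof}

\subsection{Removing the Gaussian component}\label{app:comp}
We use the short-time comparison of \citet{BY}. As in \citet{KY13}, eigenvectors are recovered from the resolvent below the eigenvalue spacing. The additional point is that the derivatives of the whole estimator can be bounded in Frobenius norm.

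\begin{proof}[Proof of Proposition \ref{prop:key}]
Fix $\epsilon>0$ sufficiently small. In exponents, $C$ denotes an absolute constant. Suppose that $F$ and its first three derivatives are bounded by a power of $n$, and that w.o.p.\ $\sup_{|W_{ik}|\le n^{-\kappa}}|\partial_{ik}^3F|\le n^{C\epsilon}$ for each $i,k$. Since
\[
\frac d{dt}\E F(W(t))=\frac12\sum_{ik}\E[n^{-1}\partial_{ik}^2F-W_{ik}\partial_{ik}F],
\]
inequality \eqref{eq:stein} gives
\begin{equation}\label{eq:comp}
|\E F(W(t_n))-\E F(W(0))|\le Ct_nn^{1/2+C\epsilon}=O(n^{-0.05}).
\end{equation}

Choose compact sets $\mathcal I_0\subset\mathcal I_1\subset\mathcal I_2\subset\cB^{1/2}$, each in the interior of the next, with $\theta(x^2,\cdot)=0$ for $x\notin\mathcal I_0$. Put $\eta_1=n^{-1-8\epsilon}$, $\eta_2=n^{-1-16\epsilon}$ and
\[
N_\eta(x)=\eta\im\tr G(x+\ii\eta)=\sum_{\lambda}\frac{\eta^2}{(\lambda-x)^2+\eta^2},
\]
where $\lambda$ runs over the eigenvalues of $M$. By \eqref{eq:micro} and (R3), for $x\in\mathcal I_2$ and $\eta\in\{\eta_1,\eta_2\}$, the entries of $G$ and their first three derivatives are at most $n^{C\epsilon}$ w.o.p., uniformly over $|W_{ik}|\le n^{-\kappa}$. The same then holds for $N_\eta$.

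\emph{Step 1: most singular values are isolated.} Call $\sigma_j\in\mathcal I_1$ isolated if no other eigenvalue of $M$ is within $\eta_1$ of it. Take a smooth $\chi_0$ with values in $[0,1]$, equal to zero below $1.1$ and to one above $1.3$, and put
\[
F_0=(n\eta_1)^{-1}\int_{\mathcal I_2}\chi_0(N_{\eta_1}(x))\,dx .
\]
By \eqref{eq:micro}, eigenvalues farther than $n^{2\epsilon}\eta_1$ from $x$ contribute $\prec n^{-4\epsilon}$ to $N_{\eta_1}(x)$. So, w.o.p., the integrand vanishes unless two eigenvalues lie within that distance of $x$. Lemma \ref{lem:gap} gives $\E F_0(W(t_n))\le n^{-4\epsilon+o(1)}$. By \eqref{eq:comp}, the same bound holds for $W(0)$.

If two eigenvalues are within $\eta_1$ of each other, then $N_{\eta_1}\ge1.3$ within $\eta_1/10$ of their midpoint. By \eqref{eq:micro}, the number of non-isolated $\sigma_j\in\mathcal I_1$ is therefore $\prec nF_0$. Since $\|a_j\|\prec1$, for both $W(0)$ and $W(t_n)$,
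\begin{equation}\label{eq:noniso}
n^{-1}\sum_{\sigma_j\in\mathcal I_1\text{ not isolated}}\|a_j\|^2\to0\quad\text{in probability.}
\end{equation}

\emph{Step 2: a smooth version of $b[f]$.} From now on $\eta=\eta_2$. Take a smooth $\chi$ supported in $[1/2,2]$ with $\int\chi\{(1+y^2)^{-1}\}(1+y^2)^{-1}dy=1$. Define
\begin{align*}
A(x)&=2n\eta\im\tr\{\sfc(x)'G(x+\ii\eta)\sfc(x)\},\\
\omega(x)&=x\,\chi(N_\eta(x))\,\theta\{x^2,A(x)/N_\eta(x)\},\\
\tilde B&=\int_{\mathcal I_0}\omega(x)\im G(x+\ii\eta)\,\sfc(x)\,dx .
\end{align*}
Let $\tilde b$ be twice the first $p$ rows of $\tilde B$. We claim that $\|\tilde b-b[f]\|_F\to0$ in probability, for both $W(0)$ and $W(t_n)$.

The function $\omega$ is bounded and $\sfc$ is affine. Summing over the eigenpairs $(\lambda,\psi)$ of $M$, we get
\[
\tilde B=\sum\bar\omega(\lambda)\psi\psi'\sfc(\lambda)+O(\eta\log n),\qquad\bar\omega(\lambda)=\int\frac{\omega(\lambda+\eta y)}{1+y^2}\,dy,
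\]
where $\omega=0$ off $\mathcal I_0$. Eigenvalues outside $\mathcal I_1$ contribute $O(\eta)$ in Frobenius norm. Non-isolated ones contribute $o_P(1)$ to both $\tilde B$ and $b[f]$, by \eqref{eq:noniso}.

Let $\sigma_j$ be isolated and $x=\sigma_j+\eta y$ with $|y|\le n^\epsilon$. By \eqref{eq:micro}, the other eigenvalues contribute $\prec(\eta/\eta_1)^2=n^{-16\epsilon}$ to $N_\eta(x)$ and to $A(x)$. Thus, w.o.p.\ and uniformly,
\[
N_\eta(x)=(1+y^2)^{-1}+o(1),\qquad A(x)=(1+y^2)^{-1}\|a_j\|^2+o(1).
\]
The normalization of $\chi$ gives $\bar\omega(\sigma_j)=\sigma_j\theta(s_j,\|a_j\|^2)+o(1)$. Since $\psi_j'\sfc(\sigma_j)=a_j'/\sqrt{2n}$ and $\sum_j\|a_j\|^2=O_P(n)$, the claim follows.

\emph{Step 3: derivatives.} Like $N_\eta$, the functions $A$ and $\omega$ have their first three derivatives in $W_{ik}$ bounded by $n^{C\epsilon}$ w.o.p. So each column of $\partial_{ik}^l\tilde B$, $0\le l\le3$, is a sum of boundedly many terms
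\[
\int_{\mathcal I_0}\varphi(x)G(x\pm\ii\eta)\,dx\ \sv,\qquad|\varphi|\le n^{C\epsilon},
\]
where $\varphi$ is scalar and the bounded vector $\sv$ does not depend on $x$. By the spectral theorem, the integral has operator norm at most
\[
\sup_{\lambda\in\mathbb R}\int_{\mathcal I_0}\frac{|\varphi(x)|\,dx}{|\lambda-x\mp\ii\eta|}\le Cn^{C\epsilon}\log n .
\]
Thus $\|\partial_{ik}^l\tilde b\|_F\le n^{C\epsilon}$ w.o.p., uniformly over $|W_{ik}|\le n^{-\kappa}$.

\emph{Step 4: comparison.} Each quantity in Proposition \ref{prop:key} is a quadratic expression in $b[f]$, $b_{h_f}$, $b_h$ and $\beta$. Replace $b[f]$ by $\tilde b$. Replace $h_f$ and $h$ by uniformly close sums of ridge filters, as in Lemma \ref{lem:lin}. For both $W(0)$ and $W(t_n)$, the resulting quantity $\tilde F$ differs from the original by an arbitrarily small amount, with probability tending to one.

The ridge estimator is $\beta$ plus the first $p$ rows of $G(\zeta)\sfc(\zeta)$ at $\zeta=\ii\sqrt\lambda$, so it and its derivatives are bounded. By Step 3, \eqref{eq:comp} applies to every smooth compactly supported function of $\tilde F$. The limits in Lemma \ref{lem:rot} therefore hold for $W(0)$ as well.
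\end{proof}

\subsection{Proofs of the theorems}\label{app:thms}
\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: the law of the scores.} On $(0,\infty)\times[0,\infty]$, put
\[
\Xi_n=n^{-1}\sum_j\|a_j\|^2\delta_{(s_j,\|a_j\|^2)} .
\]
Define $\Xi$ by
\[
\int\varphi\,d\Xi=\int_\cB\E[\|a(s)\|^2\varphi(s,\|a(s)\|^2)]\rho(s)\,ds+\int_{(0,\infty)\setminus\cB}\varphi(s,\infty)\tr d\nu(s).
\]
We claim that $\Xi_n\to\Xi$ vaguely, in probability. Along subsequences we may treat countably many limits in probability as almost sure. By \eqref{eq:global}, every limit point has $s$-marginal $\tr\nu$. Proposition \ref{prop:key} and Lemma \ref{lem:lin} give
\[
\int s\theta^2d\Xi_n=\|b_{h_f}+b[f^\perp]\|_F^2\to\int s\theta^2d\Xi .
\]
So the limit point equals $\Xi$ on $\cB\times[0,\infty)$. This exhausts the marginal on $\cB$, leaving no mass on $\cB\times\{\infty\}$. A compact subset of $(0,\infty)\setminus\cB$ has neighborhoods $O$ with $\mu(\bar O)$ arbitrarily small, and $\Xi_n(O\times[0,A))\le A\,\#\{j:s_j\in O\}/n$. So off $\cB$ all the mass is at infinity, which proves the claim.

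Dividing by $\|a_j\|^2$ shows that $n^{-1}\sum_j\delta_{(s_j,\phi_j)}$ converges vaguely, on $\cB\times(0,\infty)$, to the distribution of $(s,s\|a(s)\|^2)$ under $\rho(s)ds$. The limit has mass $\min(1,\gamma)\ge\limsup r/n$, so the convergence is weak.

\emph{Step 2: a uniform bound.} For regular $w$, on an event that depends only on $X$ and has probability tending to one,
\begin{equation}\label{eq:dom}
w(s_j,\phi_j)^2\|a_j\|^2/s_j\le C(n\|\beta'v_j\|^2+1+\|E'u_j\|^4).
\end{equation}
Recall that $a_j=\sqrt{ns_j}\,\beta'v_j+E'u_j$. The bound is immediate if $s_j$ is bounded below or if the first summand is the longer one. In the remaining case $\gamma=1$, and we use $\|a_j\|\le2\|E'u_j\|$ and $w^2\le Cs_j(1+\|a_j\|^2)$.

The variables $\|E'u_j\|^4$ have bounded conditional means given $X$, and they are uniformly integrable. To see this, split each error into a bounded centered part and a centered part with small fourth moment.

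When $\gamma=1$, the indices with $s_j\le\epsilon$ contribute negligibly to $\|\hat\beta^w\|_F^2$ as $n\to\infty$ and then $\epsilon\to0$. For the last two terms of \eqref{eq:dom}, this holds because $\mu(\{0\})=0$. For the first, Lemma \ref{lem:local} shows that the limit of $\beta'\one_{(\cdot)}(S)\beta$ has an atom at zero equal to $\lim_{\lambda\downarrow0}\int\{1+\tau m(-\lambda)\}^{-1}dH_\beta$. This vanishes, since \eqref{eq:mp} reads $\lambda m(-\lambda)=\int\{1+\tau m(-\lambda)\}^{-1}dH$ and so forces $m(-\lambda)\to\infty$.

Regard $w$ as a function of $(s,\|a\|^2)$. Its discontinuities are $\Xi$-null. Hence Step 1 gives
\begin{equation}\label{eq:norm}
\|\hat\beta^w\|_F^2\to\|w\|_*^2:=\int s^{-1}w^2\,d\Xi<\infty .
\end{equation}

\emph{Step 3: approximation.} Let $w_0=s\{h_0(s)+\theta(s,\|a\|^2)\}$, where $h_0$ is scalar, continuous and compactly supported. Then $h_{w_0}=h_0I+h_f$ and $\hat\beta^{w_0}=b_{h_{w_0}}+b[f^\perp]$. Lemma \ref{lem:lin} and Proposition \ref{prop:key} give $L(\hat\beta^{w_0})\to\cR(w_0)$.

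Such $w_0$ approximate $w$ in $\|\cdot\|_*$. First choose $h_0$ to approximate $w(s,\infty)/s$ off $\cB$, and then choose $\theta$ to approximate $w/s-h_0$ on $\cB\times[0,\infty)$. By orthogonality,
\[
\|w\|_*^2=\|\sqrt s\,h_w\|_\nu^2+\int_\cB\E\|s^{-1}w_sa(s)-h_w(s)'a(s)\|^2\,s\,d\mu(s).
\]
Since $\varpi\le\tau_+s\mu$ and $T$ is bounded, $\cR$ is finite and continuous in $\|\cdot\|_*$. Applying \eqref{eq:norm} to $w-w_0$ now gives $L(\hat\beta^w)\to\cR(w)$.

On the event in \eqref{eq:dom}, $L(\hat\beta^w)\le C+Cn^{-1}\sum_j\|E'u_j\|^4$, which is uniformly integrable. So the loss converges in $L^1$ on that event, and its conditional expectation given $X$ converges in probability.

\emph{Step 4: EgReg and NIECE.} If $s_0\in\cB$, then $s_d\to s_0$ because $\rho(s_0)>0$. The limiting distribution function of the scores with $j\le d$ is continuous and strictly increasing on $[0,\infty)$. By Step 1, the $u$th largest of them therefore converges to $t$.

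Thus, for every $\epsilon>0$, the actual weights equal $\{1+o(1)\}w(s_j,\phi_j)$ with probability tending to one, except where $|s_j-s_0|\le\epsilon$ or $|\phi_j-t|\le\epsilon$. They also obey \eqref{eq:dom} with probability tending to one. By Steps 1 and 2, the exceptional indices contribute negligibly as $\epsilon\to0$. This proves convergence of the loss.

Except for NIECE with $\gamma=1$ and $s_0=0$, the actual weights obey \eqref{eq:dom} on an event depending only on $X$. Convergence of the risk then follows as in Step 3.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pool}]
The projection $P=P_{\hat{\mathcal E}_\delta}$ is a contraction, and $\cL(h_w)$ is continuous in $\|\cdot\|_*$. By Steps 3 and 4 above, it suffices to treat $\hat\beta=b_h+b[f^\perp]$ with $h$ continuous.

If $\tilde h$ is constant on each interval $J$ of \eqref{eq:pool}, then $Pb_{\tilde h}=b_{\tilde h}$. So, with probability tending to one, $\|Pb_h-b_h\|_F$ is at most a constant times the modulus of continuity of $h$ at $\delta$.

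For small $\delta$, the finitely many $J$ that meet the $s$-support of $f$ have closures in $\cB$. Summing over these $J$,
\[
\|Pb[f^\perp]\|_F^2=\sum_J\Big\|\Big(\frac1n\sum_{s_j\in J}s_ja_ja_j'\Big)^{-1/2}\frac1n\sum_{s_j\in J}s_ja_jf^\perp(s_j,a_j)'\Big\|_F^2 .
\]
The first average converges to the positive definite matrix $\int_Js\,\Omega\rho\,ds$. The entries of the second are $\langle b[f^\perp],b_g\rangle_I$, where $g$ is $\one_J$ times a constant matrix. Since $\nu$ does not charge the endpoints of $J$, we can approximate $g$ by continuous functions, and Proposition \ref{prop:key} shows that these entries tend to zero. Lemma \ref{lem:lin} completes the first claim.

For $s>s_0$ and $\ell,t>0$, the map $a\mapsto w(s,s\|a\|^2)a$ is not almost everywhere linear, for either $w^E_\ell$ or $w^N_t$. Since $\Omega(s)$ is positive definite and $\varpi((s_0,\infty))>0$, we have $\Delta(w)>0$.
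\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iso}]
For $H=\delta_1$, equation \eqref{eq:mp} gives $m/(1+m)=\gamma^{-1}\int s(s-z)^{-1}d\mu$. Hence $d\nu=(\Se+sB/\gamma)d\mu$. With Lemma \ref{lem:local}, the same identity gives $\langle b_h,\beta\rangle_I\to\gamma^{-1}\int s\tr(Bh)\,d\mu$ for sums of ridge filters. By continuity,
\[
\cL(h)=c^2+\int s\{\tr(h'\Omega h)-2\tr(Bh)/\gamma\}\,d\mu
\]
for all $h$. Also $\varpi=s\mu$. Adding $\Delta(w)$ and using $sB/\gamma=\Omega-\Se$ gives \eqref{eq:iso}.

(i) Put $w=w^E_\ell$. By \eqref{eq:iso},
\[
\cR(w)-\cR(w^N_0)=\int_{s>s_0}\E\big[(1-w_s)^2\|a\|^2-2(1-w_s)a'\Omega^{-1}\Se a\big]\frac{\rho}{s}\,ds .
\]
Here $s$ is bounded below, and $(1-w_s)/\ell$ increases to $1/(s\|a\|^2)$ as $\ell\downarrow0$. By dominated convergence, the difference divided by $\ell$ tends to
\[
-2\int_{s>s_0}\E\big[a'\Omega^{-1}\Se a/\|a\|^2\big]s^{-2}\rho\,ds .
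\]
This is negative, because $\E[aa'/\|a\|^2]$ is positive definite and commutes with $\Omega$.

(ii) Now $\Omega(s)=v(s)I_q$, with $v(s)$ proportional to $s+\lambda^*$. Write $w^*(s)=s/(s+\lambda^*)$. Completing the square in \eqref{eq:iso} gives
\[
\cR(w)=\cR(w^*)+\int_\cB\E\big[\{w_s-w^*(s)\}^2\|a\|^2\big]s^{-1}\rho\,ds .
\]
On $\{s>s_0\}$, this integrates $(w-w^*)^2$ against a measure in $(s,\phi)$ with density proportional to
\[
\frac{v(s)\rho(s)}s\,\{sv(s)\}^{-k}\phi^{k-1}e^{-\phi/\{2sv(s)\}},\qquad k=q/2+1 .
\]
Let $\mathsf m$ be its $\phi$-marginal, and let $\bar w(\phi)$ be the conditional mean of $w^*(s)$ given $\phi$. For weights of the form $\one\{s>s_0\}w(\phi)$,
\begin{equation}\label{eq:proj}
\cR(w)=\cR(w^*)+C_0+\int(w-\bar w)^2d\mathsf m .
\end{equation}
The constant $C_0$ does not depend on $w$. It is positive, because $w^*(s)$ has positive conditional variance. This proves the first inequality. Taking $w=0$ shows that $C_0$ and $\int\bar w^2d\mathsf m$ are finite.

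The odds $O(\phi)=\bar w/(1-\bar w)$ equal $1/\lambda^*$ times the mean of $s$ under the density proportional to
\[
\varrho(s)e^{-\phi/\{2sv(s)\}},\qquad\varrho(s)=\one\{s>s_0\}\rho(s)s^{-1-k}v(s)^{-k}.
\]
This family has an increasing likelihood ratio, so $O$ is nondecreasing. It is also continuous.

We claim that $O(\phi)/\phi$ is nonincreasing. On its support, $\rho(s)$ is proportional to $s^{-1}\{(s_+-s)(s-s_-)\}^{1/2}$, where $s_\pm=(1\pm\sqrt\gamma)^2$. So $\log\varrho$ is concave in $\log s$. The variable $y=s/\phi$ has density proportional to $\varrho(\phi y)\exp[-1/\{2yv(\phi y)\}]$. For $\phi_2>\phi_1$, the ratio of these densities is proportional to
\[
\frac{\varrho(\phi_2y)}{\varrho(\phi_1y)}\exp\Big\{\frac{v_1(\phi_2-\phi_1)}{2v(\phi_1y)v(\phi_2y)}\Big\},
\]
where $v_1>0$ is the slope of $v$. Both factors are nonincreasing in $y$. So the mean of $y$ is nonincreasing in $\phi$, as claimed. There are now three cases.

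If $O(\ell)=1$ for some $\ell>0$, the best weight with values in $\{0,1\}$ is $\one\{\phi\ge\ell\}$. For $\phi>\ell$ we have $O(\phi)\le\phi/\ell$, so $\bar w\le\phi/(\phi+\ell)<1$. For $\phi<\ell$ we have $0<\phi/(\phi+\ell)\le\bar w$. Thus $w^E_\ell$ is strictly closer to $\bar w$ at every such $\phi$, and \eqref{eq:proj} gives the second inequality.

If $O>1$ everywhere, the best such weight is $w\equiv1$. In this case $\mathsf m$ is finite, since $\int\bar w^2d\mathsf m<\infty$. That excludes $\gamma=1$ with $s_0=0$, where $\int\rho/s=\infty$. Part (i) then applies.

If $O<1$ everywhere, the best such weight is $w\equiv0$. Since $\int\phi\,d\mathsf m<\infty$, dominated convergence gives $\ell\{\cR(w^E_\ell)-\cR(0)\}\to-2\int\phi\bar w\,d\mathsf m<0$ as $\ell\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rev}]
Let $\Se=1$, $\epsilon\in(0,1/2)$ and $D\ge1$. Let $\Sigma$ have eigenvalue $1$ on a subspace $\mathcal V$ of dimension $\lfloor\epsilon p\rfloor$ and eigenvalue $2$ on its complement. Take $\beta\in\mathcal V$ with $\|\beta\|^2=\gamma\epsilon D$. We choose $\gamma$ last, sufficiently small in terms of $\epsilon$ and $D$. All constants below are absolute.

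By \eqref{eq:nu} and Lemma \ref{lem:local}, $\nu-\mu$ is the limit of $Dn^{-1}\sum_js_j\|P_{\mathcal V}v_j\|^2\delta_{s_j}$. By the Bai--Yin theorem, $\|S-\Sigma\|\le C\sqrt\gamma$ with probability tending to one, and then $\|(\Sigma-s_j)v_j\|\le C\sqrt\gamma$. So $\nu$ has no mass on $(0,\infty)\setminus\cB$, and the bulk has two parts:
\begin{itemize}
\item $\cB_1\subset[3/4,5/4]$ has $\mu$-mass $\gamma\epsilon$, and $\Omega\asymp D$ on it;
\item $\cB_2\subset[7/4,9/4]$ has $\mu$-mass $\gamma(1-\epsilon)$, and $1\le\Omega\le1+\epsilon$ on it.
\end{itemize}

Let $w^\circ(s)$ be continuous, equal to one for $s\le5/4$ and to zero for $s\ge7/4$. The bias--variance decomposition and $\Sigma\preceq2I$ give
\[
\cR(w^\circ)\le2\int_{\cB_1}s^{-1}d\mu+2\int_{\cB_2}s^{-1}(\Omega-1)\,d\mu\le C\gamma\epsilon .
\]
By \eqref{eq:norm}, the triangle inequality and $I\preceq\Sigma\preceq2I$,
\[
\tfrac12\{J_1(w)+J_2(w)\}-C\gamma\epsilon\le\cR(w)\le4\{J_1(w)+J_2(w)\}+C\gamma\epsilon,
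\]
where
\[
J_1(w)=\int_{\cB_1}\E[(1-w_s)^2a(s)^2]\frac{d\mu}s,\qquad J_2(w)=\int_{\cB_2}\E[w_s^2a(s)^2]\frac{d\mu}s .
\]
On $\cB_1$ the density of $a(s)$ is at most $CD^{-1/2}$.

(i) Take $D=t^3$ and $\epsilon=e^{-t/10}$, with $t$ large. For NIECE, $J_1\le C\gamma\epsilon t^{3/2}D^{-1/2}$ and $J_2\le C\gamma e^{-t/10}$. Hence $\cR(w^N_t)\le C\gamma\epsilon$. For EgReg with $\ell\ge D$ or $s_0\in\cB_2$, we have $J_1\ge c\gamma\epsilon D$. For every other choice of $\ell$ and $s_0$, we have $J_2\ge c\gamma D^{-2}\ge c\gamma\epsilon D$. The ratio of the risks is therefore at least $cD-C$, which is unbounded in $t$.

(ii) Take $D=\epsilon^{-3/2}$ and $\ell=\epsilon^{-1/2}$. For EgReg, $J_1\le C\gamma\epsilon\ell^{3/2}D^{-1/2}$ and $J_2\le C\gamma\ell^{-2}$. Hence $\cR(w^E_\ell)\le C\gamma\epsilon$. For ridge, $J_2\ge c\gamma$ if $\lambda\le1$, and $J_1\ge c\gamma\epsilon D\ge c\gamma$ if $\lambda>1$. The ratio is at least $c/\epsilon-C$, which is unbounded as $\epsilon\to0$.
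\end{proof}

\end{document}
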